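# Minimax-Optimal Decentralized Federated Learning with Logarithmically Many Event-Triggered Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered decentralized federated learning (FL), a device contacts its neighbors only after its model has moved by more than a personalized threshold. For smooth, strongly convex losses on time-varying graphs, Zehtabi, Hosseinalipour and Brinton proved a last-iterate error of $O(\ln k/\sqrt k)$ for such a method, EF-HC. We first show that, with a different step size, each of the $m$ devices in EF-HC has mean-square error at most $(1+o(1))\sigma^2/(\mu^2mk)$, which is optimal including the constant. We then show that EF-HC needs $\Omega(\sqrt K)$ exchanges in $K$ iterations to reach the order $1/k$, whatever its triggering rule. Our main result is a drift-corrected method that comes within a factor $1+\varepsilon$ of the optimal error with $O(\ln K)$ expected messages per link. It attains the exact constant with any budget growing faster than $\ln K$. It needs no knowledge of global network parameters and no bound on data heterogeneity, and the graph need only be connected over windows of length $o(k)$. Lower bounds for arbitrary protocols show that the error, the growth of the message count and the window length are all optimal.

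## I. Introduction

In decentralized FL, devices train a common model by combining local stochastic gradient descent (SGD) with averaging over device-to-device links. These links come and go, and their bandwidths differ. Each device should therefore decide for itself when a transmission is worth its cost.

The EF-HC method of Zehtabi, Hosseinalipour and Brinton [1] does this with personalized thresholds. Its main theorem bounds the optimization and consensus errors of the last iterate by $O(\ln k/\sqrt k)$. That theorem assumes uniformly bounded data heterogeneity. It also assumes that every device triggers at least once in every $B_2$ iterations, so it covers only runs with linearly many broadcasts. Its proof treats the mixing matrices as deterministic, although the triggers depend on the gradient noise [1, footnote in App. E].

We ask how small the error can be at every device and every iteration, and how little communication and connectivity suffice to attain it. We answer these questions as the number of iterations grows.

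### A. Related Work

Table I lists the closest results. In it, $k$ and $K$ count stochastic gradients per device.

**Table I.** Guarantees for strongly convex problems.

| Work | Event-triggered | Connectivity | Error | Messages per link |
|---|---|---|---|---|
| [1] | yes | bounded windows | $O(\ln k/\sqrt k)$ | no sublinear bound |
| [2] | yes | static | $O(1/(mk))$, averaged iterate | no sublinear bound |
| [3] | yes | static | $o(k^{-c})$, $c<1$, linear estimation | polynomial in $K$ |
| [4] | no | bounded windows | $\tilde O(1/(mk))$ | polynomial in $K$ |
| [5] | no | bounded, known windows | $\tilde O(1/(mk))$, preset accuracy | $O(\ln^2K)$ |
| [6] | no | static | $O(1/k)$ | $O(\ln K)$ |
| **Theorem III.14** | yes | unknown windows of length $o(k)$ | $(1+\varepsilon)\sigma^2/(\mu^2mk)$, all devices, all large $k$ | $O(\ln K)$ |

*1) Consensus-based distributed optimization.* Decentralized SGD is known to reach the centralized order of error, on static graphs [7] and under random mixing drawn independently of the noise [4]. Growing mini-batches reduce the number of rounds to a logarithm or its square [5], [6], [8], and acceleration improves the dependence on the condition number and the spectral gap [5], [9]. Thus the order $1/k$ with logarithmic communication is already available from scheduled methods. We add the exact constant at every iteration, connectivity windows that grow almost linearly, and links that may depend on the past noise. To our knowledge, no earlier method attains the exact constant with nearly logarithmic communication over time-varying graphs.

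*2) Resource-efficient federated learning.* SPARQ-SGD [2] shows that event-triggering can preserve the order $1/(mk)$, assuming a static graph and gradients with bounded second moments. He et al. [3] bound the number of triggers by a power of $K$ in linear estimation. Later work treats random sporadic participation [10] and nonconvex losses [11]. Liu, Li and Shi [12] list, as future work in the deterministic setting, a communication bound in terms of the threshold. We know of no earlier logarithmic bound for threshold-triggered SGD.

Several of our tools are borrowed. Feeding accumulated consensus increments back into the gradient step is the principle behind EXTRA [13], ProxSkip [14] and the deterministic event-triggered dynamics of [15]. Ignoring small disagreements, and counting the remaining averaging steps by the energy they dissipate, comes from quantized and self-triggered consensus [16], [17]. Lemma III.7 adapts the cut argument of [18], and Lemma III.8 adapts the dilation argument of [19].

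### B. Outline and Summary of Contributions

- We introduce EF-DC, a drift-corrected variant of EF-HC that stores one extra vector per device and one flag per neighbor (Sec. II).
- We bound the consensus error under noise-dependent mixing, with a contraction factor that does not depend on the window length (Secs. III-B and III-C).
- We improve the rate of EF-HC to the optimal one (Theorem III.13). We prove that EF-DC attains this rate with nearly logarithmic communication. The bound on the uploads of each device scales as the inverse square of its own threshold (Theorem III.14).
- We prove matching lower bounds for all protocols (Theorem III.15), and show that EF-HC needs exponentially more communication than EF-DC (Theorem III.16).

### C. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|A\|_{L^2}=(\mathbb E\|A\|^2)^{1/2}$. Device vectors are stacked as the rows of $m\times n$ matrices, and $\Pi=I-\frac1m\mathbf 1\mathbf 1^T$. Intervals contain integers only. Iterations are numbered from some $k_0\ge1$. Asymptotic notation refers to $k,K\to\infty$ for a fixed problem. All proofs are in the appendices.

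## II. Methodology and Algorithm

We describe the learning problem (Sec. II-A), the events of the algorithm (Sec. II-B), and the resulting recursions (Sec. II-C).

### A. Device and Learning Model

There are $m\ge2$ devices. Device $i$ has a loss $F_i:\mathbb R^n\to\mathbb R$ and a model $w_i^{(k)}$. The goal is the minimizer $w^\star$ of the $\mu$-strongly convex function $F=\frac1m\sum_iF_i$. In each iteration, device $i$ computes one stochastic gradient $g_i^{(k)}=\nabla F_i(w_i^{(k)})+\epsilon_i^{(k)}$. Except in the lower bounds, the step size is
$$\alpha^{(k)}=\frac1{\mu(k+1)}.$$

### B. Network Model and Event-Triggering

Let $\mathcal E^{(k)}$ be the set of undirected physical links at iteration $k$, with aggregation weights $\beta_{ij}^{(k)}$. The links used for aggregation are called *active* and form $\mathcal E'^{(k)}\subseteq\mathcal E^{(k)}$. In EF-HC, a link is active when it has just appeared or when one of its endpoints triggers.

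For EF-DC, call $[2^r,2^{r+1})$ the $r$-th *epoch*. Fix a positive nonincreasing function $\theta(k)$ that is constant on epochs, and let $\theta_\infty=\lim_k\theta(k)$. Device $i$ chooses $\rho_i\in(0,1]$, with larger values for scarcer bandwidth. During epoch $r$ its threshold is
$$\tau_i^{(k)}=\rho_i\,\theta(k)\,2^{-(r+1)/2}\le \theta(k)/\sqrt k .$$

Device $i$ keeps a reference model $\widehat w_i$, a correction $y_i$ with $y_i^{(k_0)}=0$, and a flag for each other device. The flag for a device it has not yet met counts as raised. Iteration $k$ consists of four events, in this order.

**Event 1: Trigger.** Device $i$ triggers if $\|w_i^{(k)}-\widehat w_i\|>\tau_i^{(k)}$, if $k=k_0$, or if $k$ is a power of two. It then sets $\widehat w_i=w_i^{(k)}$ and raises all its flags.

**Event 2: Exchange.** On each link $\{i,j\}\in\mathcal E^{(k)}$, an endpoint whose flag for the other is raised sends its current model and threshold. If anything is sent, the recipient tests whether
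$$\|w_i^{(k)}-w_j^{(k)}\|>\tau_i^{(k)}+\tau_j^{(k)}.\tag{1}$$
If (1) holds, the link is active, an endpoint that has not yet sent its model replies with it, and the flags are left unchanged. If (1) fails, no reply is sent and both flags of the link are lowered.

**Event 3: Aggregation.** Device $i$ computes
$$u_i^{(k)}=\sum_{j:\{i,j\}\in\mathcal E'^{(k)}}\beta_{ij}^{(k)}\big(w_j^{(k)}-w_i^{(k)}\big).$$

**Event 4: Corrected gradient step.** Device $i$ sets
$$w_i^{(k+1)}=w_i^{(k)}+u_i^{(k)}-\alpha^{(k)}\big(g_i^{(k)}-\mu y_i^{(k)}\big),\qquad y_i^{(k+1)}=y_i^{(k)}+u_i^{(k)}.$$

The role of $\mu y_i$ is to learn $\nabla F_i(w^\star)$. A silent device then stops drifting toward its own minimizer, and so stops triggering on that account.

Let $N_{ij}(K)$ be the number of models that $i$ sends to $j$ up to iteration $K$. This count includes replies and transmissions over newly formed links.

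### C. Iterate Relations

Let $P^{(k)}=[p_{ij}^{(k)}]$ have entries $\beta_{ij}^{(k)}$ on active links, zeros elsewhere off the diagonal, and row sums one. Let $\nabla^{(k)}$ and $\nabla^\star$ have rows $\nabla F_i(w_i^{(k)})$ and $\nabla F_i(w^\star)$. Both methods satisfy
$$W^{(k+1)}=P^{(k)}W^{(k)}+\frac{Z^{(k)}-\epsilon^{(k)}/\mu}{k+1},\qquad Z^{(k)}=Y^{(k)}-\nabla^{(k)}/\mu.\tag{2}$$
For EF-HC, $Y^{(k)}=0$. For EF-DC, $Y^{(k+1)}=Y^{(k)}+(P^{(k)}-I)W^{(k)}$. The weights are symmetric, so the rows of $Y^{(k)}$ sum to zero. In both cases the average model therefore obeys
$$\bar w^{(k+1)}=\bar w^{(k)}-\frac{\alpha^{(k)}}m\sum_ig_i^{(k)}.\tag{3}$$

## III. Convergence Analysis

We state the assumptions (Sec. III-A), a connectivity property (Sec. III-B), the intermediate estimates (Sec. III-C), and the main theorems (Sec. III-D).

### A. Assumptions

**Assumption III.1 (Weights).** For some $\beta\in(0,1/2]$, we have $\beta_{ij}^{(k)}=\beta_{ji}^{(k)}\ge\beta$ on physical links, and $\sum_j\beta_{ij}^{(k)}\le1-\beta$, where the sum is over the neighbors of $i$.

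The Metropolis weights of [1] satisfy this with $\beta=1/(1+d_{\max})$, where $d_{\max}$ is the largest degree.

**Assumption III.2 (Smoothness and strong convexity).** Each $\nabla F_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex.

The local losses need not be convex, and their heterogeneity need not be bounded.

**Assumption III.3 (Gradient errors).** There is a filtration $(\mathcal F_k)$ such that the models, links, weights and communication decisions of iteration $k$ are $\mathcal F_k$-measurable, and $\epsilon^{(k)}$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, the errors $\epsilon_i^{(k)}$ have mean zero, are uncorrelated across devices, and satisfy $\mathbb E[\|\epsilon_i^{(k)}\|^2\mid\mathcal F_k]\le\sigma^2$. The initial models are square integrable.

The losses may also be random and $\mathcal F_{k_0}$-measurable, provided that $\mu,L$ are fixed and $w^\star,\nabla^\star$ are square integrable. This covers the instance in Theorem III.15.

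**Assumption III.4 (Connectivity).** There are deterministic times $k_0\le t_0<t_1<\cdots$, defining windows $I_l=[t_l,t_{l+1})$ of lengths $B_l$, and a number $D\le m-1$. Almost surely, for every $l$, the following graph is connected with diameter at most $D$:

(a) for EF-DC, the union of the physical links over $I_l$;

(b) for EF-HC, the union of the active links over $I_l$.

Neither algorithm uses the windows or $D$. The assumptions of [1] are $B_1$-connectivity of the physical graph and a trigger in every $B_2$ iterations. They imply (b) with $B_l=B_1+B_2$. Indeed, a link that is present has, within the last $B_2$ iterations, either appeared or carried a broadcast.

Throughout, put
$$\kappa=\frac L\mu,\qquad s=\frac\sigma\mu,\qquad \nu=\frac{\beta^2}{18m^2D^2},\qquad \eta=\frac{\nu}{96\kappa^2}.$$
Assumptions III.1–III.4 are in force through Theorem III.14.

### B. Main Connectivity Result

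The active links of EF-DC need not form a connected graph over a window. Instead, silence on a link certifies that its endpoints are close. Put $\lambda_k=6\theta(k)/\sqrt k$ for EF-DC, and $\lambda_k=0$ for EF-HC. Call a pair $\{i,j\}$ *coupled at $k$* if it is active or $\|w_i^{(k)}-w_j^{(k)}\|\le\lambda_k$.

**Proposition III.5.** *Under EF-DC, every link of $\mathcal E^{(k)}$ is coupled at $k$. Hence, for both methods, the pairs coupled at some time in $I_l$ form a graph of diameter at most $D$.*

*Proof.* See Appendix A. ∎

### C. Intermediate Lemmas for Convergence

**Definition III.6.** Let $X^{(k)}=\Pi W^{(k)}$. The optimization error, the consensus error and the drift are
$$a_k=\sqrt m\,\|\bar w^{(k)}-w^\star\|_{L^2},\qquad x_k=\|X^{(k)}\|_{L^2},\qquad z_k=\|Z^{(k)}\|_{L^2}.$$

These are finite by induction on (2), and
$$\|w_i^{(k)}-w^\star\|_{L^2}\le a_k/\sqrt m+x_k.\tag{4}$$

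The first two lemmas describe how mixing acts on an initial state and on noise. Their constants do not depend on the number of mixing steps, which is what permits long windows.

**Lemma III.7.** *Let $V^{(k+1)}=P^{(k)}V^{(k)}$ for $t\le k<T$, and let*
$$A=\sum_{k=t}^{T-1}\sum_{\{i,j\}\in\mathcal E'^{(k)}}\|v_i^{(k)}-v_j^{(k)}\|^2.$$
*Then (a) $\|V^{(T)}\|^2\le\|V^{(t)}\|^2-2\beta^2A$, and (b) $\|v_i^{(k)}-v_i^{(t)}\|^2\le mA$ for all $i$ and all $k\in[t,T]$.*

**Lemma III.8.** *Let $S^{(t)}=0$ and $S^{(k+1)}=P^{(k)}S^{(k)}+\Delta^{(k)}$. Suppose $\Delta^{(k)}$ is square integrable and $\mathcal F_{k+1}$-measurable, with $\mathbb E[\Delta^{(k)}\mid\mathcal F_k]=0$. Then*
$$\mathbb E\max_{t\le k\le T}\|S^{(k)}\|^2\le4\sum_{k=t}^{T-1}\mathbb E\|\Delta^{(k)}\|^2.$$

*Proofs.* See Appendix B. ∎

Next we control the optimization error and the drift in terms of the consensus error. Let $Q^{(k)}=X^{(k)}-Y^{(k)}+\nabla^\star/\mu$, and set
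$$(\delta,q)=\big(\|\nabla^\star\|_{L^2}/\mu,\ 0\big)\ \text{ for EF-HC},\qquad(\delta,q)=\big(0,\ \|Q^{(t_0)}\|_{L^2}\big)\ \text{ for EF-DC}.$$

**Lemma III.9.** *Suppose $t_0\ge\kappa$, and put $f_k=\kappa a_k+2\kappa x_k$. For $k\ge t_0$,*
$$k\,a_k\le t_0a_{t_0}+s\sqrt k+\kappa\sum_{j=t_0}^{k-1}x_j,\tag{5}$$
$$z_k\le\delta+f_k+\frac1k\Big(t_0q+s\sqrt{mk}+\sum_{j=t_0}^{k-1}f_j\Big).\tag{6}$$

*Proof.* See Appendix C. ∎

The correction removes the constant term $\delta$ from (6). The next lemma goes in the opposite direction and bounds the consensus error in terms of the drift.

**Lemma III.10.** *Suppose $B_l\le\nu t_l$ for all $l$. Put $\Psi_l(k)=2s\sqrt{mB_l}+\sum_{j\in I_l,\,j<k}z_j$. For $k\ge t_0$,*
$$k\,x_k\le2\max\Big\{t_0x_{t_0},\ \ 4\sqrt mD\max_{t_0\le t\le k}t\lambda_t,\ \ \frac2\nu\max_{l:\,t_l\le k}\Psi_l(k)\Big\}.\tag{7}$$

*Proof.* See Appendix D. ∎

Combining the two lemmas gives an explicit finite-time estimate.

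**Proposition III.11.** *Suppose $B_l\le\eta t_l$ for all $l$, and $b=\sup_l\delta B_l/\sqrt{t_l}<\infty$. Define*
$$C_0=\sqrt{t_0}\,q+s\sqrt m+3\kappa(\sqrt{t_0}\,a_{t_0}+s),$$
$$\xi_0=\max\Big\{2\sqrt{t_0}\,x_{t_0},\ \ 8\sqrt mD\sup_{t\ge t_0}\sqrt t\,\lambda_t,\ \ \frac8\nu\big(b+\eta C_0+2s\sqrt{m\eta}\big)\Big\},$$
*and $\bar z=C_0+12\kappa^2\xi_0$. Let $B(k)=\max_{l:\,t_l\le k}B_l$. Then for all $k\ge t_0$,*
$$k\,x_k\le2t_0x_{t_0}+8\sqrt mD\max_{t_0\le t\le k}t\lambda_t+\frac4\nu\Big(\delta B(k)+(\bar z+2s\sqrt m)\sqrt{B(k)}\Big).\tag{8}$$

*Proof.* See Appendix E. ∎

Together, (4), (5) and (8) bound the error of every device at every $k\ge t_0$. The last lemma turns error bounds into message counts.

**Lemma III.12.** *Consider EF-DC on an epoch that starts at or after $k_0$, and let $\theta$ be the value of $\theta(k)$ there. Suppose that $x_k\le\xi/\sqrt k$ and $z_k\le z/\sqrt k$ throughout the epoch, where $\xi\ge\sqrt m\,\theta$. Put $\Lambda=(\xi+z)^2+ms^2$. Then the expected number of models that $i$ sends to $j$ in the epoch is at most $3\Lambda/(\beta\rho_i\theta)^2$.*

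*Proof.* See Appendix F. ∎

### D. Main Convergence Results

We begin with the unmodified algorithm of [1].

**Theorem III.13 (EF-HC).** *If $B_l=o(\sqrt{t_l})$, then every device satisfies*
$$\mathbb E\|w_i^{(k)}-w^\star\|^2\le\frac{\sigma^2}{\mu^2mk}+o\Big(\frac1k\Big).$$
*If the $B_l$ are bounded, as in [1], the remainder is $O(k^{-3/2}\ln k)$ and $\mathbb E\|X^{(k)}\|^2=O(k^{-2})$.*

*Proof.* See Appendix G. ∎

**Discussion on Theorem III.13.** The main theorem of [1] bounds both errors by $O(\ln k/\sqrt k)$. For step sizes of order $1/k$, the bound in [1, App. I] is $O(1/\ln k)$. Theorem III.13 also dispenses with bounded heterogeneity and with convexity of the local losses, and it accounts for the dependence of $P^{(k)}$ on the noise.

Our main result obtains the same accuracy with far less communication and connectivity.

**Theorem III.14 (EF-DC).** *Suppose $B_l=o(t_l)$. Then for all devices $i\ne j$,*
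$$\limsup_{k\to\infty}\sqrt k\,\|w_i^{(k)}-w^\star\|_{L^2}\le\frac{\sigma}{\mu\sqrt m}+48(2\kappa+\sqrt m)D\,\theta_\infty,\tag{9}$$
$$\limsup_{K\to\infty}\frac{\theta(K)^2\,\mathbb EN_{ij}(K)}{\log_2K}\le\frac{3\Lambda_\infty}{\beta^2\rho_i^2},\tag{10}$$
*where $\Lambda_\infty=\big((\sqrt m+3\kappa)s+624\kappa^2\sqrt mD\theta_\infty\big)^2+ms^2$. In particular:*

*(a) Any constant $\theta$ gives mean-square error $O(1/k)$ and $\mathbb EN_{ij}(K)=O(\ln K)$.*

*(b) If $\sigma>0$ and $\varepsilon\in(0,1]$, a suitable constant $\theta$ gives mean-square error at most $(1+\varepsilon)\sigma^2/(\mu^2mk)$ for all large $k$, with $\mathbb EN_{ij}(K)=O(\varepsilon^{-2}\ln K)$.*

*(c) For any function $\varphi(K)\to\infty$, a choice of $\theta(\cdot)$ depending only on $\varphi$ gives*
$$\mathbb E\|w_i^{(k)}-w^\star\|^2\le\frac{\sigma^2}{\mu^2mk}+o\Big(\frac1k\Big),\qquad\mathbb EN_{ij}(K)=O\big(\varphi(K)\ln K\big).$$

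*Proof.* See Appendix G. ∎

**Discussion on Theorem III.14.** The right-hand sides of (9) and (10) do not involve the data heterogeneity, the initial models or the window lengths. Nothing is assumed about how often the thresholds are crossed. Bound (10) also quantifies personalization: doubling $\rho_i$ within $(0,1]$ divides the bound on the uploads of device $i$ by four, whatever its neighbors choose.

To show optimality, we use scalar losses with independent Gaussian errors:
$$F_j(w)=\tfrac\mu2(w-c_j)^2,\qquad\epsilon_j^{(k)}\sim\mathcal N(0,\sigma^2),\qquad\sigma>0.\tag{11}$$
A gradient query at any point $w$ is then equivalent to the observation $w-g/\mu=c_j-\epsilon_j^{(k)}/\mu$.

In a *protocol*, each device makes one observation per iteration and may send messages of any size. All decisions are causal, and they may use a shared random seed that is independent of the data. The model $w_i^{(k)}$ is a function of the seed and of what device $i$ has seen before iteration $k$: its own observations, and the times, senders and contents of the messages it received. Silence may therefore carry information. Let $N_i^{\rm in}(K)$ count the iterations up to $K$ in which device $i$ receives a message.

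**Theorem III.15 (All protocols).** *In (11), draw the $c_j$ independently from $\mathcal N(0,s^2/k_0)$. Fix a protocol and a device $i$, and put $R_k=\mu^2mk\,\mathbb E(w_i^{(k)}-w^\star)^2/\sigma^2$.*

*(a) $R_k\ge1$ for all $k$.*

*(b) If $\limsup_kR_k<1+\varepsilon$ for some $\varepsilon>0$, then*
$$\liminf_{K\to\infty}\frac{\mathbb EN_i^{\rm in}(K)}{\ln K}\ge\frac1{2\ln(1+32\varepsilon)}.$$

*(c) If device $i$ has no neighbor during $[t,k)$, then $R_k\ge1+(k-t)/(4t)$.*

*Proof.* See Appendix H. ∎

**Theorem III.16 (No correction).** *In (11), fix $c_1=1$ and $\sum_jc_j=0$, so that $w^\star=0$. Start from deterministic models with $\bar w^{(k_0)}\ne0$. Let $W^{(k+1)}=P^{(k)}W^{(k)}-\alpha^{(k)}G^{(k)}$, with any deterministic $\alpha^{(k)}\ge0$ and any $\mathcal F_k$-measurable doubly stochastic $P^{(k)}$. Suppose $\max_i\mathbb E(w_i^{(k)})^2=O(1/k)$. Then the expected number of iterations $k\le K$ in which device 1 aggregates, meaning $p_{11}^{(k)}<1$, is $\Omega(\sqrt K)$.*

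*Proof.* See Appendix I. ∎

**Significance of the results.** By Theorem III.15(a), the constant $\sigma^2/(\mu^2m)$ cannot be lowered. By part (b), the order $1/k$ requires $\Omega(\ln K)$ messages, and the exact constant requires $\mathbb EN_i^{\rm in}(K)/\ln K\to\infty$. These are the budgets in Theorem III.14(a) and (c).

The condition on the windows is also necessary. If $B_l/t_l\not\to0$, take the graph that is complete at the times $t_l$ and empty otherwise. By part (c), no protocol attains the exact constant on it. Finally, Theorem III.16 shows that no choice of thresholds or step sizes makes EF-HC logarithmic.

These lower bounds concern accuracy at all times. If only the final model matters and the data are homogeneous, fewer rounds can suffice [20].

## IV. Conclusion and Future Work

For a fixed smooth, strongly convex problem, we determined the optimal worst-case asymptotic error of decentralized FL, and the growth of communication and of connectivity windows compatible with it. One event-triggered algorithm with personalized thresholds attains all three limits.

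Our optimality claims concern the leading error constant and the dependence on $k$ and $K$. We have not optimized the factors in $m$, $\kappa$ and $D$ in (10), or the length of the transient phase. Accelerated scheduled methods [5], [9] have better dependence on the condition number. For small $\varepsilon$, a gap also remains between the $\varepsilon^{-2}\ln K$ messages that suffice and the $\varepsilon^{-1}\ln K$ that are necessary. We report no numerical experiments.

## Appendix A: Proof of Proposition III.5

Let $\{i,j\}\in\mathcal E^{(k)}$ be inactive. If a model is sent on it at $k$, then (1) fails, so the pair is coupled.

Otherwise, both flags are down after Event 1 of iteration $k$. They were raised at the first executed iteration of the epoch, and only an exchange lowers them. So there is a last iteration $t<k$, in the same epoch, at which a model was sent on this link. Test (1) failed at $t$, because otherwise a flag would have stayed raised. For the same reason, neither device triggered in $(t,k]$.

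Thus $w_i^{(t)}$ and $w_i^{(k)}$ are both within $\tau_i$ of the same reference $\widehat w_i$, and likewise for $j$. Therefore
$$\|w_i^{(k)}-w_j^{(k)}\|\le2\tau_i+(\tau_i+\tau_j)+2\tau_j\le\lambda_k.$$
The second claim follows from Assumption III.4. ∎

## Appendix B: Proofs of Lemmas III.7 and III.8

Each $P=P^{(k)}$ is symmetric and stochastic with diagonal at least $\beta$, so its spectrum lies in $[2\beta-1,1]$. Hence $I-P^2\succeq2\beta(I-P)$. For every $V$, this gives
$$\|V\|^2-\|PV\|^2\ge2\beta\sum_{i<j}p_{ij}\|v_i-v_j\|^2.\tag{12}$$

**Lemma III.7.** For (a), sum (12) over $k$ and use $p_{ij}\ge\beta$ on active links.

Both sides of (b) are sums over coordinates, so assume $n=1$. Label the devices so that $v_1^{(t)}\ge\dots\ge v_m^{(t)}$, and put $\gamma_d=v_d^{(t)}-v_{d+1}^{(t)}$. Cut $d$ separates $\{1,\dots,d\}$ from the other devices. Call it *crossed* if an active link joins its two sides at some time in $[t,T)$. Assign each crossed cut to the first such time and to one such link at that time.

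Up to and including that time, the values on the first side are at least $v_d^{(t)}$, and those on the second side are at most $v_{d+1}^{(t)}$. Suppose that cuts $d_1<\dots<d_r$ are assigned to time $k$ and link $\{i,j\}$, with $i<j$. Then
$$v_i^{(k)}-v_j^{(k)}\ge v_{d_1}^{(t)}-v_{d_r+1}^{(t)}\ge\gamma_{d_1}+\dots+\gamma_{d_r}.$$
Squaring and summing gives $\sum_{d\text{ crossed}}\gamma_d^2\le A$.

The uncrossed cuts divide the devices into blocks that do not interact during $[t,T)$. Each value stays within the initial range of its block. By Cauchy–Schwarz, that range has length at most $\sum_{d\text{ crossed}}\gamma_d\le\sqrt{mA}$. ∎

**Lemma III.8.** Put $C^{(k)}=(I-(P^{(k)})^2)^{1/2}$. Consider tuples $(M_*,M_t,\dots,M_{T-1})$ of $m\times n$ matrices. Let $O_k$ act by
$$(M_*,M_k)\mapsto\big(P^{(k)}M_*+C^{(k)}M_k,\ \ C^{(k)}M_*-P^{(k)}M_k\big),$$
fixing the other entries. This map is $\mathcal F_k$-measurable. It is orthogonal because $P^{(k)}$ and $C^{(k)}$ are symmetric, commute, and have squares summing to $I$.

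Define $\tilde S^{(t)}=0$ and $\tilde S^{(k+1)}=O_k\tilde S^{(k)}+(\Delta^{(k)},0,\dots,0)$. The entry of $\tilde S^{(k)}$ with index $k$ is zero, so by induction its first entry is $S^{(k)}$.

The sequence $(O_{k-1}\cdots O_t)^{-1}\tilde S^{(k)}$ has increments $(O_k\cdots O_t)^{-1}(\Delta^{(k)},0,\dots,0)$. It is therefore a martingale whose increments have norms $\|\Delta^{(k)}\|$, and its norm is at least $\|S^{(k)}\|$. Doob's $L^2$ inequality gives the claim. ∎

## Appendix C: Proof of Lemma III.9

Suppose nonnegative numbers satisfy $A_{k+1}^2\le(A_k+d_k)^2+v^2$ for $k\ge t_0$. For $u,d\ge0$ we have $\sqrt{(u+d)^2+v^2}\le\sqrt{u^2+v^2}+d$. Induction then gives
$$A_k\le\sqrt{A_{t_0}^2+v^2(k-t_0)}+\sum_{j=t_0}^{k-1}d_j\le A_{t_0}+v\sqrt k+\sum_{j=t_0}^{k-1}d_j.\tag{13}$$

*Optimization error.* For a $\mu$-strongly convex, $L$-smooth $F$ and $0<\alpha\le1/L$, one has $\|w-\alpha\nabla F(w)-w^\star\|\le(1-\alpha\mu)\|w-w^\star\|$ [21, Lemma 10]. Smoothness also gives
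$$\sqrt m\,\Big\|\nabla F(\bar w^{(k)})-\frac1m\sum_i\nabla F_i(w_i^{(k)})\Big\|\le L\|X^{(k)}\|.$$
The averaged noise has conditional mean zero and second moment at most $\sigma^2/m$. Since $1-\alpha^{(k)}\mu=k/(k+1)$, equation (3) yields
$$\big((k+1)a_{k+1}\big)^2\le(ka_k+\kappa x_k)^2+s^2.$$
Now (13) gives (5).

*Drift.* Smoothness gives $\|\nabla^{(k)}-\nabla^\star\|_{L^2}\le L(a_k+x_k)$. For EF-HC this implies $z_k\le\delta+f_k$, and hence (6).

For EF-DC, write
$$Z^{(k)}=H^{(k)}-Q^{(k)},\qquad H^{(k)}=X^{(k)}-(\nabla^{(k)}-\nabla^\star)/\mu,\qquad\|H^{(k)}\|_{L^2}\le f_k.$$
Aggregation adds the same matrix $(P^{(k)}-I)W^{(k)}$ to $X^{(k)}$ and to $Y^{(k)}$, so it cancels in $Q^{(k)}$. Also $\Pi Q^{(k)}=Q^{(k)}$, because the rows of $X^{(k)}$, $Y^{(k)}$ and $\nabla^\star$ each sum to zero. Thus (2) gives
$$(k+1)Q^{(k+1)}=kQ^{(k)}+\Pi H^{(k)}-\Pi\epsilon^{(k)}/\mu,$$
a recursion in which the network does not appear. Apply (13) with $A_k=k\|Q^{(k)}\|_{L^2}$, $d_k=f_k$ and $v=s\sqrt m$. Then $z_k\le f_k+\|Q^{(k)}\|_{L^2}$ gives (6). ∎

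## Appendix D: Proof of Lemma III.10

*Decomposition.* Fix a window $I_l=[t,T)$. Let $V^{(t)}=X^{(t)}$ and $V^{(k+1)}=P^{(k)}V^{(k)}$, using the matrices of the actual run. By (2), the difference $U^{(k)}=X^{(k)}-V^{(k)}$ satisfies
$$U^{(k+1)}=P^{(k)}U^{(k)}+\frac{\Pi Z^{(k)}}{k+1}-\frac{\Pi\epsilon^{(k)}}{\mu(k+1)},\qquad U^{(t)}=0.$$
Split $U$ by linearity into its responses to $Z$ and to $\epsilon$. Bound the first by the triangle inequality and the second by Lemma III.8. For $t\le k\le T$, this gives
$$\Big\|\max_{t\le j\le k}\|U^{(j)}\|\Big\|_{L^2}\le\Psi_l(k)/t.\tag{14}$$
Put $U_*=\max_{t\le j\le T}\|U^{(j)}\|$, $\psi=\Psi_l(T)/t$, and $h=\lambda_t+\sqrt2\,U_*$.

*Contraction over one window.* Let $A$ be as in Lemma III.7, and let $\{i,j\}$ be coupled at some $k\in I_l$. If the pair is active, then $\|v_i^{(k)}-v_j^{(k)}\|\le\sqrt A$. Otherwise $\|v_i^{(k)}-v_j^{(k)}\|\le h$, since $\lambda_k\le\lambda_t$. In both cases, Lemma III.7(b) gives
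$$\|v_i^{(t)}-v_j^{(t)}\|\le3\sqrt{mA}+h.$$
By Proposition III.5, any two devices are joined by a path of at most $D$ such pairs. Therefore
$$\|X^{(t)}\|^2=\frac1m\sum_{i<j}\|v_i^{(t)}-v_j^{(t)}\|^2\le mD^2(9mA+h^2).$$
Insert the resulting lower bound on $A$ into Lemma III.7(a). On every sample path,
$$\|V^{(T)}\|^2\le(1-4\nu)\|X^{(t)}\|^2+4\nu\,mD^2h^2.\tag{15}$$

Let $\Gamma=\max\{x_t,\ 4\sqrt mD\lambda_t,\ 2\psi/\nu\}$. Since $\sqrt{2m}\,D\nu\le1/2$, we have $\sqrt mD\|h\|_{L^2}\le\Gamma/2$. So (15) gives $\mathbb E\|V^{(T)}\|^2\le(1-3\nu)\Gamma^2$, and
$$x_T\le(1-3\nu/2)\Gamma+\psi\le(1-\nu)\Gamma.$$

*Iteration over windows.* As $T\le(1+\nu)t$, we obtain
$$Tx_T\le\max\big\{tx_t,\ 4\sqrt mD\,t\lambda_t,\ 2\Psi_l(T)/\nu\big\}.$$
Now fix $k\in I_l$, and let $M$ be the maximum in (7). Applying the last inequality to the earlier windows gives $t_lx_{t_l}\le M$. By (14) and $\|V^{(k)}\|\le\|X^{(t_l)}\|$,
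$$kx_k\le(1+\nu)\big(t_lx_{t_l}+\Psi_l(k)\big)\le(1+\nu)(1+\nu/2)M\le2M.\qquad∎$$

## Appendix E: Proof of Proposition III.11

Since $1\le B_0\le\eta t_0$, we have $t_0\ge\kappa$. Also $\eta\le\nu$, so Lemmas III.9 and III.10 apply.

We show by strong induction that $x_k\le\xi_0/\sqrt k$. This holds at $k=t_0$. Suppose it holds on $[t_0,k)$. For $j$ in that range, (5) and $\sum_{1\le i<j}i^{-1/2}\le2\sqrt j$ give
$$\sqrt j\,a_j\le\sqrt{t_0}\,a_{t_0}+s+2\kappa\xi_0,\qquad\sqrt j\,f_j\le\kappa(\sqrt{t_0}\,a_{t_0}+s)+4\kappa^2\xi_0.$$
Then (6) gives $z_j\le\delta+\bar z/\sqrt j$. Hence, whenever $t_l\le k$,
$$\Psi_l(k)\le\delta B_l+\frac{\bar zB_l}{\sqrt{t_l}}+2s\sqrt{mB_l}\le\sqrt k\,\big(b+\eta\bar z+2s\sqrt{m\eta}\big).\tag{16}$$
By the definitions of $\bar z$, $\xi_0$ and $\eta$,
$$\frac4\nu\big(b+\eta\bar z+2s\sqrt{m\eta}\big)\le\frac{\xi_0}2+\frac{48\kappa^2\eta}{\nu}\,\xi_0=\xi_0.$$
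The other two terms of (7), including the factor 2, are also at most $\xi_0\sqrt k$. This completes the induction.

The first inequality in (16) therefore holds for every $k$. Substituting it into (7), and using $B_l/\sqrt{t_l}\le\sqrt{B_l}$, gives (8). ∎

## Appendix F: Proof of Lemma III.12

Write the epoch as $[J,2J)$, so that $\tau_i=\rho_i\theta/\sqrt{2J}$. Sums over $k$ run over the epoch unless stated otherwise. We use
$$\sum_k\frac1{k(k+1)}=\frac1{2J},\qquad\sum_k\frac1{k+1}\le\ln2<\frac1{\sqrt2}.$$

Let $T_i$ count the triggers of device $i$, and let $M_{ij}$ count the iterations in which $\{i,j\}$ is active. A transmission from $i$ to $j$ either occurs on an active link or lowers the flag of $i$ for $j$. Only a trigger of $i$ raises that flag. So there are at most $M_{ij}+T_i$ such transmissions.

*Aggregations.* Put $\mathcal D=\sum_k\sum_{i<j}p_{ij}^{(k)}\|w_i^{(k)}-w_j^{(k)}\|^2$. By (2),
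$$x_{k+1}^2\le\mathbb E\|P^{(k)}X^{(k)}\|^2+\frac{2x_kz_k}{k+1}+\frac{z_k^2+ms^2}{(k+1)^2}.$$
Summing over the epoch and using (12) gives
$$2\beta\,\mathbb E\mathcal D\le\frac{\xi^2}J+\frac{2\xi z+z^2+ms^2}{2J}\le\frac\Lambda J.\tag{17}$$
By (1), each activation of $\{i,j\}$ contributes at least $\beta\tau_i^2$ to $\mathcal D$. Hence $\mathbb EM_{ij}\le\Lambda/(\beta\rho_i\theta)^2$. Test (1) also gives
$$\sum_k\sum_i\tau_i\|u_i^{(k)}\|\le\sum_k\sum_{i<j}p_{ij}^{(k)}(\tau_i+\tau_j)\|w_i^{(k)}-w_j^{(k)}\|\le\mathcal D.\tag{18}$$

*Triggers.* Let $t<t'$ be consecutive triggers of device $i$ in the epoch. Then $\tau_i<\|w_i^{(t')}-w_i^{(t)}\|\le d+e$, where
$$d=\sum_{k=t}^{t'-1}\Big(\|u_i^{(k)}\|+\frac{\|Z_i^{(k)}\|}{k+1}\Big),\qquad e=\Big\|\sum_{k=t}^{t'-1}\frac{\epsilon_i^{(k)}}{\mu(k+1)}\Big\|.$$
This implies $\tau_i^2\le2\tau_id+e^2$. The implication is immediate if $d\ge\tau_i$, and otherwise follows by squaring $e>\tau_i-d$.

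Trigger times are stopping times. By orthogonality of martingale differences, the expected sum of $e^2$ over these intervals is at most $s^2\sum_k(k+1)^{-2}\le s^2/(2J)$. Sum over intervals and devices, and use (18) and Cauchy–Schwarz:
$$\sum_i\tau_i^2\,\mathbb E(T_i-1)\le2\,\mathbb E\mathcal D+\frac{2\sqrt m\,\theta}{\sqrt{2J}}\sum_k\frac{z_k}{k+1}+\frac{ms^2}{2J}\le\frac{\Lambda}{\beta J}+\frac{\xi z}J+\frac{ms^2}{2J}\le\frac{5\Lambda}{4\beta J}.$$
The last two steps use (17), $\sqrt m\,\theta\le\xi$ and $\beta\le1/2$. It follows that $\mathbb E(T_i-1)\le\frac54\Lambda/(\beta\rho_i\theta)^2$.

Finally, $\Lambda\ge\theta^2$ gives $1\le\frac14\Lambda/(\beta\rho_i\theta)^2$. Adding the three bounds proves the lemma. ∎

## Appendix G: Proofs of Theorems III.13 and III.14

In both theorems $B_l/t_l\to0$. Discard finitely many windows and relabel, so that $B_l\le\eta t_l$ for all $l$. This does not change the algorithm, and $b<\infty$ in both cases, so Proposition III.11 applies. We repeatedly use the following fact about nonnegative sequences:
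$$\limsup_j\sqrt j\,d_j\le d\quad\Longrightarrow\quad\limsup_k\frac1{\sqrt k}\sum_{j<k}d_j\le2d.\tag{19}$$

**Theorem III.13.** Here $\lambda_k=0$ and $B(k)=o(\sqrt k)$, so (8) gives $x_k=o(k^{-1/2})$. By (5) and (19), $\sqrt k\,a_k\le s+o(1)$. The first claim follows from (4).

If the $B_l$ are bounded, (8) gives $x_k=O(1/k)$. Then (5) gives $a_k\le s/\sqrt k+O(\ln k/k)$. Squaring (4) gives the stated remainder. ∎

**Theorem III.14.** Here $\delta=0$ and $B(k)=o(k)$. Moreover,
$$\frac1{\sqrt k}\max_{t_0\le t\le k}t\lambda_t=6\max_{t_0\le t\le k}\theta(t)\sqrt{t/k}\ \longrightarrow\ 6\theta_\infty.$$
Put $\xi_\infty=48\sqrt mD\theta_\infty$. Applying (8), (5) and (6) in turn, together with (19), gives
$$\limsup_k\sqrt k\,x_k\le\xi_\infty,\qquad\limsup_k\sqrt k\,a_k\le s+2\kappa\xi_\infty,$$
$$\limsup_k\sqrt k\,z_k\le z_\infty:=(\sqrt m+3\kappa)s+12\kappa^2\xi_\infty.$$
Now (4) gives (9).

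Fix $\gamma>0$. On all sufficiently late epochs, Lemma III.12 applies with $\xi=\xi_\infty+\gamma$ and $z=z_\infty+\gamma$. The earlier epochs contribute a bounded number of messages. At most $1+\log_2K$ epochs start by time $K$, and on each of them $\theta\ge\theta(K)$. Sum over the epochs and let $\gamma\to0$. Since $(\xi_\infty+z_\infty)^2+ms^2\le\Lambda_\infty$, this gives (10).

Part (a) is immediate. For (b), choose $\theta$ so that the last term of (9) equals $\varepsilon s/(3\sqrt m)$, and note that $(1+\varepsilon/3)^2<1+\varepsilon$. For (c), set $\theta(k)^{-2}=\max\{1,\inf_{K\ge2^r}\varphi(K)\}$ on epoch $r$. Then $\theta_\infty=0$, and $\theta(K)^{-2}\le\varphi(K)$ for large $K$. ∎

## Appendix H: Proof of Theorem III.15

Let $\mathcal H_k$ be generated by the seed and all observations made before iteration $k$. Given $\mathcal H_k$, the $c_j$ are independent Gaussians with variance $s^2/k$. Call their means $\hat c_j^{(k)}$, and put $M_k=\frac1m\sum_j\hat c_j^{(k)}$. Since $w^\star=\frac1m\sum_jc_j$ and $w_i^{(k)}$ is $\mathcal H_k$-measurable,
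$$\mathbb E(w_i^{(k)}-w^\star)^2=\frac{s^2}{mk}+\mathbb E(w_i^{(k)}-M_k)^2.\tag{20}$$
This proves (a).

Fix $k_0\le t<k$. Let $\mathcal G$ be generated by $\mathcal H_t$ and all observations of device $i$. Define
$$\zeta=\frac1m\sum_{j\ne i}\big(\hat c_j^{(k)}-\hat c_j^{(t)}\big).$$
Then $M_k-\zeta$ is $\mathcal G$-measurable. The variable $\zeta$ is a centered Gaussian independent of $\mathcal G$, with variance
$$v=\frac{m-1}{m^2}s^2\Big(\frac1t-\frac1k\Big)\ge\frac{s^2(k-t)}{2mtk}.$$

Let $\mathcal S$ be the event that device $i$ receives nothing during $[t,k)$, and let $p=\Pr(\mathcal S)$. On $\mathcal S$, its record of messages at time $k$ equals its record at time $t$. So on $\mathcal S$ we have $M_k-w_i^{(k)}=\zeta-\chi$ for some $\mathcal G$-measurable $\chi$.

The density of $\zeta$ is at most $(2\pi v)^{-1/2}$. Hence $\Pr(|\zeta-\chi|\le u)\le\ell u$, with $\ell=\sqrt{2/(\pi v)}$. However $\mathcal S$ depends on $\zeta$, it follows that
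$$\mathbb E\big[(\zeta-\chi)^2\mathbf 1_{\mathcal S}\big]\ge\int_0^{p/\ell}2u(p-\ell u)\,du=\frac{\pi vp^3}6\ge\frac{vp^3}2.$$
Inserting this into (20) gives
$$R_k\ge1+p^3\,\frac{k-t}{4t}.\tag{21}$$
Taking $p=1$ proves (c).

For (b), take $k=\lceil(1+32\varepsilon)t\rceil$. For large $t$ we have $R_k\le1+\varepsilon$, so (21) forces $p\le1/2$. There are $(1+o(1))\ln K/\ln(1+32\varepsilon)$ disjoint intervals of this form before $K$. Each contains a reception with probability at least $1/2$, which proves (b). ∎

## Appendix I: Proof of Theorem III.16

Suppose $\mathbb E(w_i^{(k)})^2\le C/k$ for all $i$ and $k$. Put $b_k=\mu\alpha^{(k)}$ and $e_k=\mathbb E(\bar w^{(k)})^2\le C/k$. Double stochasticity gives
$$e_{k+1}=(1-b_k)^2e_k+b_k^2s^2/m.\tag{22}$$
In particular, $b_k\to0$.

*The step sizes cannot be too small.* Minimizing (22) over $b_k$ gives $1/e_{k+1}\le1/e_k+m/s^2$. Since $e_{k_0}>0$, it follows that $e_k\ge c/k$ for some $c>0$. Let $M=\lceil2C/c\rceil$. For large $t$,
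$$\tfrac12e_t\ge e_{Mt}\ge e_t\prod_{k=t}^{Mt-1}(1-b_k)^2\ge e_t\Big(1-2\sum_{k=t}^{Mt-1}b_k\Big).$$
Since $b_k\to0$, we can therefore choose $T\le Mt$ with $\frac14\le\sum_{k=t}^{T-1}b_k\le\frac12$. Summing (22) over $[t,T)$ then gives
$$\frac{s^2}m\sum_{k=t}^{T-1}b_k^2\le e_T+2\sum_{k=t}^{T-1}b_ke_k\le\frac{2C}t.\tag{23}$$

*Aggregations must undo the drift.* Let $\gamma=2\sqrt{C/t}$ and $\phi(w)=\gamma\arctan(w/\gamma)$. The range of $\phi$ has length $\pi\gamma$, and
$$\max\{0,\,1-w^2/\gamma^2\}\le\phi'(w)\le1,\qquad|\phi''|\le1/\gamma.$$
For $k\in[t,T)$, write $w=w_1^{(k)}$. A purely local step would lead to $\tilde w=w+b_k(1-w)-b_k\epsilon_1^{(k)}/\mu$. For large $t$,
$$\mathbb E[\phi'(w)(1-w)]\ge1-\mathbb Ew^2/\gamma^2-\mathbb E|w|\ge\tfrac12.$$
Taylor's formula then gives
$$\mathbb E\phi(\tilde w)-\mathbb E\phi(w)\ge\frac{b_k}2-\frac{b_k^2}{2\gamma}\big(\mathbb E(1-w)^2+s^2\big).$$

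If device 1 does not aggregate at $k$, then $w_1^{(k+1)}=\tilde w$. If it does, then $\phi(w_1^{(k+1)})\ge\phi(\tilde w)-\pi\gamma$. Let $N$ count its aggregations in $[t,T)$. Summing over $k$ and using (23),
$$\pi\gamma\ge\mathbb E\phi(w_1^{(T)})-\mathbb E\phi(w_1^{(t)})\ge\tfrac18-O(t^{-1/2})-\pi\gamma\,\mathbb EN.$$
Hence $\mathbb EN=\Omega(\sqrt t)$. Taking $t=\lfloor K/M\rfloor$ completes the proof. ∎
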